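\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{alg}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\slk}{\operatorname{sl}}

\title{A Parallel Birkhoff--von Neumann Theorem\\ for Non-Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x$ be a fractional perfect matching in a general graph on $n$ vertices, with $m$ positive entries and common denominator $D$. We show that $x$ can be written exactly as a convex combination of at most $3m$ perfect matchings by a randomized parallel algorithm with polynomially many processors and expected time $(\log n+\log D)^{O(1)}$. Thus the problem is in RNC whenever $D$ is quasi-polynomial in $n$. Some restriction on $D$ is necessary unless $\mathrm{P}\subseteq\mathrm{RNC}$. With no restriction on $D$, a random perfect matching whose edge marginals are exactly $x$ can be drawn in expected time polylogarithmic in the input length.

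Earlier algorithms extract one matching at a time. Ours walks at random in the matching polytope and comes close to a vertex in polylogarithmically many steps.
\end{abstract}

\section{Introduction}

The theorem of Birkhoff \cite{Bir} and von Neumann \cite{vN} decomposes a fractional perfect matching of a bipartite graph into a convex combination of perfect matchings. Vazirani \cite{Vaz} gave a polynomial time algorithm for the same task in non-bipartite graphs. On an input with $m$ positive entries, it runs in up to $m$ phases, each of which produces one term and depends on all earlier phases. We show that this long chain of phases can be avoided.

Suppose that the graph has $n$ vertices and that the entries of $x$ are integer multiples of $1/D$. We compute an exact decomposition with at most $3m$ terms in expected parallel time $(\log n+\log D)^{O(1)}$, on $(n+\log D)^{O(1)}$ processors (Theorem \ref{thm.main}). The algorithm is randomized but never errs. For $D\le 2^{(\log n)^{O(1)}}$ it is an RNC algorithm, and for unrestricted $D$ no RNC algorithm exists unless $\mathrm{P}\subseteq\mathrm{RNC}$ (Theorem \ref{thm.hard}). The gain is in parallel time: our total work is a large polynomial, and our bound on the number of terms is three times that of \cite{Vaz}. Sequential Gaussian elimination brings the number back to at most $m$.

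Decompositions can also be found by the ellipsoid method \cite{GLS}, by the algorithm of Padberg and Wolsey \cite{PW}, and by Barahona's algorithm for packing $T$-joins \cite{Bar}. All of these are sequential. A single perfect matching can be found in RNC \cite{KUW,MVV}, but those algorithms do not control the probability with which each edge is used. The fast rounding methods for general graphs in \cite{CST,Dud} lose a fraction of the matching. We know of no earlier polylogarithmic time algorithm for the non-bipartite decomposition, even for constant $D$.

In bipartite graphs one can shift weight back and forth along many even cycles at once. To see why this fails in general, take two triangles joined by three disjoint edges, with weight $1/3$ everywhere. Add $t$ and $-t$ alternately around a 4-cycle. Degrees are preserved, but the cut between the triangles changes from $1$ to $1\pm2t$, so one of the two directions is infeasible for every $t>0$. A parallel step must respect exponentially many such cuts, including those that are only nearly tight.

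Several of our tools are borrowed. Walks that freeze nearly tight constraints are due to Lovett and Meka \cite{LM}, and steps adapted to the local shape of a polytope appear in the Dikin walk \cite{KN}. Our choice of step and its analysis are modeled on the $\ell$-position and on $K$-convexity in convex geometry \cite{Pis}. The exponential penalty used to compute the step comes from parallel algorithms for positive linear programs \cite{LN}.

The application that motivates \cite{Vaz} is running a lottery in a matching market, as in \cite{HZ}. There one needs a single random perfect matching with marginals $x$. We draw one in expected time polylogarithmic in the input length, for every rational $x$ (Corollary \ref{cor.sample}).

\section{Preliminaries}

\subsection{The Bipartite Case}

If the graph is bipartite, $Dx$ is a $D$-regular bipartite multigraph. When $D$ is even, coloring the edges of its Euler tours alternately splits it into two $(D/2)$-regular multigraphs. This underlies the parallel edge coloring algorithm of \cite{LPV}. It works because the degree equations and nonnegativity are the only constraints.

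\subsection{The Non-Bipartite Case}

Let $G=(V,E)$ be the support graph of the input, with $|V|=n$ even and $|E|=m$. We assume that $n$ exceeds a large constant; smaller graphs have boundedly many perfect matchings and are handled by linear algebra. A set $S\subseteq V$ is \emph{odd} if $|S|$ is odd, singletons included, and $\delta(S)$ is its cut. Let
\[ \Q=\{y\in\R^E:\ y_e\ge0\ \ \forall e\in E,\quad y(\delta(S))\ge1\ \ \forall \text{ odd } S\}. \]
A \emph{constraint} is one of these inequalities. It has a $0/1$ \emph{normal}, and its \emph{slack} at $y$ is its left side minus its right side.

The set $P$ of \emph{fractional perfect matchings} consists of the points of $\Q$ at which all singleton constraints are tight. It is the convex hull of the perfect matchings \cite{Edm}. Every point of $\Q$ dominates a convex combination of \emph{$V$-joins}, that is, edge sets in which all degrees are odd \cite{EJ}. A $V$-join has nonnegative integer slacks.

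We write $\|\cdot\|$ for the Euclidean and spectral norms, $Z_i$ for the $i$th row of a matrix $Z$, and $\langle X,Y\rangle=\tr X^\top Y$.

\subsection{Parallel Tools}

Time always means parallel time on polynomially many processors. We use the following known results.

\begin{itemize}
\item Maximum flows and minimum cost flows with $b$-bit integer data can be found in randomized time $(b\log n)^{O(1)}$ \cite{KUW,OS}. Shortest paths then give an optimal dual solution, so these algorithms can be made error-free.
\item Rank, bases, inverses and orthogonal projections of rational matrices are computable in NC \cite{BGH,Mul}. The square root of a positive definite matrix with polynomial condition number can be approximated to inverse polynomial accuracy in NC by the binomial series.
\end{itemize}

\begin{notation}
Let $K=\lceil\log_2n\rceil$. The following parameters are powers of two, with $\approx$ meaning within a factor of two from below:
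\[ \theta\approx n^{-12},\qquad c_0\approx\theta/(4m),\qquad \zeta\approx n^{-a},\qquad\rho=\zeta^2 . \]
Here $a$ is a sufficiently large constant. A quantity is \emph{negligible} if it is at most $\zeta n^{O(1)}$ with an exponent independent of $a$. Finally, $\lambda=O(\sqrt K)$ is a power of two with $4e^{-\lambda^2/2}\le\rho$.
\end{notation}

A \emph{design} is a multiset in $\{\pm1\}^k$ whose uniformly random element $\xi$ satisfies
\[ \Ex\xi=0,\qquad \Ex\xi\xi^\top=I,\qquad \Pr[\,|u^\top\xi|>\lambda\|u\|\,]\le\rho\quad\forall u\in\R^k. \]
The whole cube is a design, by Hoeffding's inequality.

For $k\le m$ we can generate a design whose size is a polynomially bounded power of two, with failure probability $2^{-n}$. Draw polynomially many uniform vectors. They satisfy the tail condition for all $u$ at once, by uniform convergence for halfspaces \cite{VC}. Then multiply each of them coordinatewise by every row of a Sylvester--Hadamard matrix, restricted to $k$ nonconstant columns. This preserves the tail condition and enforces the other two. We generate one design for each $k$ in advance and assume in the analysis that all are valid. A run that exceeds its time bound is cut off.

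If $\xi$ comes from a design, $\chi\ge0$ is a random variable, and $0\le Y\le b(1+\chi)$, then
\begin{equation}\label{eq.level}
\|\Ex[Y\xi]\|\le\lambda\,\Ex Y+\sqrt k\,b\,(\rho+\Ex\chi).
\end{equation}
To see this, take the inner product with a unit vector $u$ and split according to whether $|u^\top\xi|\le\lambda$. This is a form of the level-1 inequality \cite{OD}.

\section{High Level Idea of the Algorithm}

We move a point $y$, initially close to $x$, by random steps of mean essentially zero. Each step has the form $T\xi$ for a matrix $T$ and a random sign vector $\xi$. A constraint whose slack becomes tiny is frozen. When no freedom is left, $y$ is close to a perfect matching whose expectation is close to $x$. Many independent walks then give an approximate decomposition, which we make exact.

We choose $T$ with nearly the largest determinant that keeps the step feasible. If this determinant stayed large for many steps, those steps could be averaged into one much larger feasible step at the starting point, which is impossible. So the determinant decreases quickly.

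Both the computation of $T$ and this argument need an explicit description of the constraints. The perfect matching polytope has no extended formulation of polynomial size \cite{Rot}, but we show that it has one near any given point.

Fix a rational $y\in\Q$. Call two vertices equivalent if every cut separating them has $y$-weight at least $1/2$. A \emph{trace} is a pair $(C,F)$, where $C$ is an equivalence class and $F$ is an odd set of the form $S\cap C$ with $y(\delta(S))<2$. An \emph{$F$-cut} is any $S\subseteq V$ with $S\cap C=F$. An \emph{$F$-flow} is a flow in the undirected graph $G$ from $F$ to $C\setminus F$.

\begin{lemma}\label{lem.local}
\begin{enumerate}
\item There are $O(n^8)$ traces. They can be listed by $O(\log n)$ rounds of parallel maximum flow computations.
\item If $z\in\Q$ and $z\le2y$, then every $F$-cut has $z$-weight at least $1$. Every $F$-cut of even size has $y$-weight more than $3/2$.
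\item If $z\ge y/2$ and every $F$-cut of every trace has $z$-weight at least $1$, then $z\in\Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We use the cut counting argument of \cite{FHHP}. Let $C'$ be a subset of a class. Scale $y$ to an Eulerian multigraph and split off all vertices outside $C'$, preserving the connectivities within $C'$ \cite{Mad}. No cut increases. So each proper nonempty set $S\cap C'$ with $y(\delta(S))<2$ is a cut of weight less than $2$ in a graph on $C'$ whose minimum cut is at least $1/2$. There are $O(|C'|^8)$ such cuts \cite{KS}. To list them, list those for the two halves of $C'$ recursively, and test every union by a maximum flow.

2. A class $C$ is a subtree of a Gomory--Hu tree \cite{GH}. Hence $V\setminus C$ is partitioned into sets $B$ with $y(\delta(B))<1/2$. These sets are even, and so is $C$. An odd $F$-cut has $z$-weight at least $1$ because $z\in\Q$. If $S$ is an even $F$-cut, then $|S\cap B|$ is odd for some $B$. The four sets $S\cap B$, $S\setminus B$, $B\setminus S$ and $V\setminus(S\cup B)$ are then all odd. Adding their constraints gives $4\le 2z(\delta(S))+2z(\delta(B))$. Both claims follow, the second by taking $z=y$.

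3. An odd set $S$ meets some class in an odd set. Either it is an $F$-cut of a trace, or $y(\delta(S))\ge2$. In both cases $z(\delta(S))\ge1$.
\end{proof}

Call $y$ \emph{central} if all its entries are at most $2$ and all its slacks are at least $\theta/4$. Fix a central $y$. A vector $g\in\R^E$ is \emph{admissible} if $|g_e|\le y_e/2$ for all $e$ and $y+g\in\Q$.

Given $g$ and an $F$-flow $f^F$ of value $1$ for every trace, with no capacities imposed, form the vector with the $N=O(n^{10})$ entries
\begin{equation}\label{eq.lift}
y_e/2\pm g_e\quad(e\in E),\qquad\qquad y_e+g_e\pm f^F_e\quad(e\in E,\ (C,F)\text{ a trace}).
\end{equation}
As the flows vary, this vector ranges over a coset $c+Ag+H$. Here $H$ is the subspace coming from circulations, and each row of $A$ is a signed unit vector. We record three facts.

\begin{itemize}
\item[(L1)] The coset $c+Ag+H$ contains a nonnegative vector if and only if $g$ is admissible. This is Lemma \ref{lem.local} with the max-flow min-cut theorem.
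\item[(L2)] We can compute $c$ with all entries at least $c_0$, by using flows that are feasible for $y-c_0\mathbf 1\in\Q$.
\item[(L3)] A nonnegative vector in $tc+Ag+H$ has entries at most $4t+2\|g\|_\infty$. This follows by adding the two signs in (\ref{eq.lift}).
\end{itemize}

\begin{definition}
A matrix $T$ with rows indexed by $E$ is \emph{$t$-certified at $y$} if there are a vector $s\in tc+H$ and a matrix $Z$ such that the columns of $Z-AT$ lie in $H$ and $\|Z_i\|\le s_i$ for all $i$.
\end{definition}

The following properties are immediate from the definition and (L1)--(L2).

\begin{itemize}
\item[(C1)] If $T$ is $t$-certified and $T'$ is $t'$-certified, then $T+T'$ is $(t+t')$-certified. Also $\gamma TU$ is $\gamma t$-certified whenever $\gamma\ge0$ and $\|U\|\le1$.
\item[(C2)] A matrix with row norms at most $c_0$ is $1$-certified. A $t$-certified matrix has row norms at most $t$.
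\item[(C3)] If $T$ is $1$-certified and $\xi$ is a uniform sign vector, then both $\pm T\xi/\lambda$ are admissible with probability at least $1-N\rho$.
\end{itemize}

The next lemma turns any random point with mean close to $y$ into a certified matrix.

\begin{lemma}\label{lem.linear}
Let $y$ be central and let $\xi$ be uniform in $\{\pm1\}^\ell$, where $\ell\le n^3$. Let $Y$ be a random point of $\Q\cap[0,2]^E$, jointly distributed with $\xi$, such that $\|\Ex Y-y\|_\infty$ is negligible. Then $\Ex[Y\xi^\top]$ is $L_1$-certified at $y$, where $L_1=O(K^{3/2})$.
\end{lemma}

\begin{proof}
Let $q=\log_2(1/\zeta)$. Obtain $\xi'$ from $\xi$ by keeping each coordinate with probability $1/q$ and resampling it otherwise. Put $\bar Y=\Ex[Y\mid\xi']$. Then $\bar Y\in\Q$, and $\Ex[\bar Y\xi'^\top]=\Ex[Y\xi^\top]/q$.

Bonami's inequality \cite{OD} says that noise of correlation at most $\sqrt{(p-1)/(q-1)}$ is a contraction from $L^p$ to $L^q$. Take $p=1+1/q$. Since $Y_e\le2$, $\Ex Y_e\le2y_e$ and $y_e\ge\theta/4$,
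\[ \|\bar Y_e\|_{L^q}\le 2y_e\cdot y_e^{-1/(q+1)}\le4y_e. \]
Hence $\Pr[\bar Y_e>8y_e]\le\zeta$.

Let $g=(\bar Y-y)/16$ if $\bar Y\le8y$, and $g=0$ otherwise. Then $g$ is admissible and $\Ex g$ is negligible. Choose a nonnegative $\sigma\in c+Ag+H$ for each $\xi'$. Its entries are at most $6$ by (L3). Put
\[ Z=\Ex[\sigma\xi'^\top],\qquad s=\Ex\sigma-A\,\Ex g+c\ \in\ 2c+H. \]
Then $s_i\ge\Ex\sigma_i+c_0/2$, so (\ref{eq.level}) gives $\|Z_i\|\le\lambda s_i$. Thus $\Ex[g\xi'^\top]$ is $2\lambda$-certified. It differs negligibly from $\Ex[Y\xi^\top]/(16q)$. By (C1) and (C2) we may take $L_1=16q(2\lambda+1)$.
\end{proof}

Our potential function measures the largest certified step within a subspace. Put $\vartheta=c_0/n$. For $W\subseteq\R^E$ of dimension $k$, whose orthonormal basis forms the columns of $O$, let
\[ v(y,W)=\max\{\ln|\det(X/\vartheta)|\ :\ X\in\R^{k\times k},\ OX\text{ is $1$-certified at }y\}, \]
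with $v=0$ if $k=0$. By (C2),
\begin{equation}\label{eq.range}
k\le v(y,W)\le O(Kk).
\end{equation}

\section{The Algorithm}

The walk uses two subroutines. Freeze$(y,\theta)$ lists constraints that span all those of slack less than $\theta$ (Lemma \ref{lem.freeze}). Find-Step$(y,W)$ supplies the matrix $T$ (Lemma \ref{lem.step}). The number $J=K^{O(1)}$ is fixed in Lemma \ref{lem.epoch}.

\begin{alg}\label{alg.walk}
\textbf{The Walk. Input: $x\in P$.}
\begin{enumerate}
\item Let $y_e$ be the multiple of $\theta$ in $[x_e+\theta,x_e+2\theta)$. Freeze the singleton constraints and those listed by Freeze$(y,\theta)$.
\item Run $O(K^2)$ \emph{epochs}. In each epoch, choose $j\in\{0,\dots,J-1\}$ uniformly and perform the following \emph{phase} $j$ times.
\begin{enumerate}
\item Let $W$ be the space orthogonal to all frozen normals. Let $T$ be Find-Step$(y,W)$, or $T=0$ if $W=\{0\}$.
\item Draw $\xi\in\{\pm1\}^m$ uniformly. Compute $g\in\zeta\mathbb Z^E$ with $\|g-T\xi/(4\lambda)\|_\infty\le\zeta$. If $2g$ or $-2g$ is not admissible, set $g=0$.
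\item Set $y\leftarrow y+g$, and also freeze the constraints listed by Freeze$(y,\theta)$.
\end{enumerate}
\item Round each entry of $y$ to the nearest integer. Output the result if it is a perfect matching, and output $0$ otherwise.
\end{enumerate}
\end{alg}

\subsection{An Algorithm for Finding Nearly Tight Constraints}

We use a thresholded version of the description of minimum cuts by closed sets \cite{PQ}.

\begin{lemma}\label{lem.freeze}
Let $y\in\Q$ have $b$-bit numerators over a common $b$-bit denominator, and let $0<\theta'\le1/(2m+2)$ be a $b$-bit rational. In expected time $(b\log n)^{O(1)}$ we can list constraints of slack at most $(m+1)\theta'$ whose normals span the normal of every constraint of slack less than $\theta'$.
\end{lemma}

\begin{proof}
List the constraints $y_e\ge0$ with $y_e<\theta'$. For each trace $(C,F)$, compute a maximum $F$-flow under capacities $y$. Its value is at least $1$ by Lemma \ref{lem.local}. Consider only the traces for which it is less than $1+\theta'$.

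Call a set \emph{closed} if no arc of residual capacity at least $\theta'$ leaves it. The weight of an $F$-cut is the flow value plus the residual capacity leaving it. So every odd set of slack less than $\theta'$ is a closed $F$-cut for one of these traces. Conversely, a closed $F$-cut has weight at most $1+(m+1)\theta'\le3/2$, and so it is odd by Lemma \ref{lem.local}.

For $u,w\in V$, not necessarily distinct, let $S_{uw}$ be the smallest closed set containing $F\cup\{u,w\}$. List those $S_{uw}$ that are $F$-cuts.

Suppose $g$ is orthogonal to the listed normals, and fix the trace. The function $g(\delta(S))$ is a linear combination of the indicators of the events $u,w\in S$. On closed $F$-cuts, such an indicator is either identically zero or equal to the indicator of $S\supseteq S_{uw}$ for a listed set. Hence there are coefficients $\gamma_R$ with $g(\delta(S))=\sum_{R\subseteq S}\gamma_R$, summed over listed sets $R$. A minimal $R$ with $\gamma_R\ne0$ would have $g(\delta(R))\ne0$. So all $\gamma_R$ vanish, and $g(\delta(S))=0$ for every closed $F$-cut.
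\end{proof}

\subsection{Procedure Find-Step}

\begin{lemma}\label{lem.step}
Let $y\in\zeta\mathbb Z^E$ be central, and let $W$ be the kernel of a given $0/1$ matrix, with $\dim W=k\ge1$. In expected time $K^{O(1)}$ we can compute, to any fixed inverse polynomial accuracy, a positive semidefinite matrix $T$ with range $W$ that is $1$-certified at $y$ and satisfies
\[ \ln\det(I+T/\vartheta)\ge v(y,W)-k\ln L_2,\qquad\text{where } L_2=K^{O(1)}. \]
\end{lemma}

The procedure increases $\ln|\det X|$ against a penalty for negative entries in (\ref{eq.lift}). The penalty measures these entries relative to the vector $s$ that certifies the current matrix. Minimum cost flows supply both the gradient of the penalty and the next $s$.

Let $\tilde O$ be the orthonormal basis $O$ of $W$ rounded to multiples of $\zeta$, and put $\tilde A=A\tilde O$. For $t\le n$, if one of $OX$ and $\tilde OX$ is $t$-certified, then $\|X\|\le2t\sqrt m$ and the other is $(t+1)$-certified, by (C1) and (C2). In this subsection $\xi$ is drawn from our design in $\{\pm1\}^k$, so all expectations are averages of polynomially many terms.

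\paragraph{The penalty.}
The parameters below are powers of two, apart from $j^*$. Let $\Lambda$ be a large constant times $\lambda K^2$, let $\varepsilon=1/\Lambda$, and let $\omega_0\approx1/(nN)$. For a small $\eta>0$, let $j^*$ be the least integer with $\omega_0(1+\eta)^{j^*}\ge1/\zeta$. Put $\mu\approx\varepsilon/j^*$ and $\beta=\eta/\mu$.

Then $1\le\beta=O(K/\varepsilon)$, with a bound independent of $\eta$. So we can fix $\eta=K^{-O(1)}$ with $\eta\lambda\beta K^2$ below a small constant. Finally, fix $\tau=K^{-O(1)}$ with $\tau\lambda\le\mu$ and with $\tau K^2$ below a small constant.

Define a convex function $\omega:\R\to\R$ as follows. It equals $\omega_0$ on $(-\infty,0]$. It interpolates linearly the values $\omega(j\mu)=\omega_0(1+\eta)^j$ for $0\le j\le j^*+1$, and it continues with its last slope. Its slope to the right of $j\mu$ is $\beta\omega(j\mu)$ for $0\le j\le j^*$. Hence every subgradient $w$ at a point $u$ satisfies
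\begin{gather}
0\le w\le\min\{\beta\omega(u),\,2\beta/\zeta\},\qquad \omega(u)\ge(u-\varepsilon)/\zeta,\label{eq.w1}\\
\omega(u+h)\le\omega(u)+wh+|h|\beta\,(\eta\,\omega(u)+\omega_0)\qquad\text{for }|h|\le\mu.\label{eq.w2}
\end{gather}
Inequality (\ref{eq.w2}) holds because only two adjacent pieces are involved. For arbitrary $h$, its last term can be replaced by $2\beta|h|/\zeta$.

For $s\ge c$, let $\hat s_i$ be the least power of two that is at least $s_i$. With $\kappa=c_0/(2m)$ rounded down to a power of two, define
\[ \psi(X,s)=\Ex\min_{\sigma\in c+\tilde AX\xi+H}\ \sum_i\omega(-\sigma_i/\hat s_i),\qquad
\Phi(X,s)=\ln|\det X|-\psi(X,s)-\kappa^2\|X^{-1}\|_F^2 . \]
Increasing $s$ cannot increase $\psi$.

For each $\xi$, the minimization splits into one flow problem per trace, with convex piecewise linear edge costs. Replacing the pieces by parallel arcs makes these minimum cost flow problems. Their primal and dual solutions give a minimizer $\sigma$ and subgradients $w_i$ of $\omega$ at $u_i=-\sigma_i/\hat s_i$, such that the vector $p=(w_i/\hat s_i)_i$ is orthogonal to $H$.

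\begin{alg}\label{alg.step}
\textbf{Procedure Find-Step. Input: $(y,W)$.}
\begin{enumerate}
\item Set $X=\kappa I$ and $s=c$.
\item For all $\xi$ in the design, compute $\sigma,u,p$ as above, and put
\[ \chi=\max\{0,\max_iu_i-\varepsilon\},\qquad Y=\sigma+2(\varepsilon+\chi)s. \]
\item Compute
\[ \Gamma=-\Ex[X^\top\tilde A^\top p\,\xi^\top],\qquad \Delta=I+2\kappa^2X^{-1}X^{-\top}-\Gamma,\qquad R=\Delta(I+\Delta^\top\Delta)^{-1}. \]
\item If $\langle\Delta,R\rangle\le k/K$, output $T=O(XX^\top)^{1/2}O^\top/(\Lambda+1)$.
\item Otherwise round $R$ to multiples of $\rho$, set $X\leftarrow X(I+\tau R)$ and $s\leftarrow s+4\tau\lambda\,\Ex Y$, and go to Step 2.
\end{enumerate}
\end{alg}

\begin{proof}[Proof of Lemma \ref{lem.step}]
We prove by induction that after $j$ updates:
\begin{itemize}
\item[(i)] $s\ge c$, and $s$ witnesses that $\tilde OX$ is $t$-certified, where $t\le1+20\tau\lambda j\le\Lambda$;
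\item[(ii)] $\Phi$ exceeds its initial value by at least $j\tau k/(2K)$.
\end{itemize}
Initially (i) holds with $Z=\tilde AX$. Moreover $c+Z\xi\ge0$ for every $\xi$, so $\psi=N\omega_0\le1$ and $\Phi\ge-O(Kk)$.

By (i), $\ln|\det X|\le O(Kk)$. Together with (ii), this gives
\begin{equation}\label{eq.bounds}
j=O(K^2/\tau),\qquad \psi+\kappa^2\|X^{-1}\|_F^2=O(Kk),
\end{equation}
with constants independent of $\Lambda,\eta,\tau$. Thus $1+20\tau\lambda(j+1)\le\Lambda$ if the constant in $\Lambda$ is large enough. Let $Z$ be the matrix of the certificate in (i). Since $p\perp H$, we have $\Gamma=-\Ex[Z^\top p\,\xi^\top]$. Note also that $\|R\|\le1$, even after rounding.

\emph{The update preserves (i).} Since $\hat s\le2s$, we have $Y\ge0$. By (\ref{eq.w1}), $\Ex\chi\le\zeta\psi$, which is negligible. The vector $Y$ lies in $(1+2(\varepsilon+\chi)t)c+\tilde AX\xi+H$. Therefore $\Ex Y\in t'c+H$ with $t'\le5$, and (L3) gives $Y_i\le3n^2(1+\chi)$.

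Let $Z'=\Ex[\sigma\xi^\top]=\Ex[Y\xi^\top]-2s\,\Ex[\chi\xi^\top]$. The columns of $Z'-\tilde AX$ lie in $H$. By (\ref{eq.level}) and $s_i\ge c_0$,
\[ \|Z'_i\|\le\lambda\,\Ex Y_i+s_i/2. \]
So the matrix $((1-2\tau)Z+2\tau Z')(I+\tau R)$ has row norms at most
\[ (1+\tau)\big((1-\tau)s_i+2\tau\lambda\,\Ex Y_i\big)\le s_i+4\tau\lambda\,\Ex Y_i. \]
It certifies the new $X$ with the new $s$, and $t$ grows by at most $20\tau\lambda$.

\emph{The update preserves (ii).} For the new $X$, use the vector $\sigma+\tau ZR\xi$ in the definition of $\psi$. This changes $u_i$ by at most $\tau\lambda\le\mu$, except with probability $\rho$, and always by at most $\tau\sqrt k$. By (\ref{eq.w2}), and since $\rho/\zeta=\zeta$, the penalty $\psi$ grows by at most
\[ \tau\langle\Gamma,R\rangle+\tau\lambda\beta(\eta\psi+N\omega_0)+\tau\cdot(\text{negligible}). \]
Next, $\ln|\det X|$ grows by at least $\tau\tr R-\tau^2k$. The quantity $\|X^{-1}\|_F^2$ changes by $-2\tau\langle X^{-1}X^{-\top},R\rangle+O(\tau^2)\|X^{-1}\|_F^2$. The first order terms in the change of $\Phi$ add up to $\tau\langle\Delta,R\rangle$, which exceeds $\tau k/K$ up to a negligible rounding error. By (\ref{eq.bounds}) and the choice of $\eta,\tau,\omega_0$, all the errors together are at most $\tau k/(2K)$. This completes the induction.

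\emph{The output is nearly optimal.} Let $X^*$ attain $v(y,W)$, and let $(s^*,Z^*)$ witness that $\tilde OX^*$ is $2$-certified. By (L3), $s^*_i\le8$. For any orthogonal matrix $U$, consider
\[ \sigma^*=s^*/2+Z^*U\xi/(2\lambda)\ \in\ c+\tilde AX^*U\xi/(2\lambda)+H. \]
Each entry of $\sigma^*$ is nonnegative except with probability $\rho$, and is always at least $-4\sqrt k$. By (\ref{eq.w1}) it follows that
\[ -1\le\Ex[p^\top\sigma^*]=\Ex[p^\top c]-\langle\Gamma,X^{-1}X^*U\rangle/(2\lambda). \]
Since $p_i>0$ only if $\sigma_i\le0$, we have $\Ex[p^\top c]=\Ex[p^\top\sigma]+\tr\Gamma\le\tr\Gamma$. Also $\tr\Gamma=-\Ex[p^\top Z\xi]\le\lambda\beta\psi+1$ by (\ref{eq.w1}). Therefore
\begin{equation}\label{eq.dual}
\langle\Gamma,X^{-1}X^*U\rangle\le kK^{O(1)}\qquad\text{for every orthogonal }U.
\end{equation}

In Step 4, $\langle\Delta,R\rangle$ is the sum of $d^2/(1+d^2)$ over the singular values $d$ of $\Delta$. So at termination at most $5k/K$ of them exceed $1/2$. Since $\Gamma+\Delta\succeq I$, all but $5k/K$ singular values of $\Gamma$ are at least $1/2$.

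Write $\Gamma=\sum_i\gamma_ia_ib_i^\top$ in singular value form. Let $B=X^{-1}X^*U_0$ be positive semidefinite, with $U_0$ orthogonal. Taking $U=U_0\sum_ia_ib_i^\top$ in (\ref{eq.dual}) gives $\sum_i\gamma_i\,a_i^\top Ba_i\le kK^{O(1)}$. By the arithmetic-geometric mean inequality, the product of the $a_i^\top Ba_i$ with $\gamma_i\ge1/2$ is at most $K^{O(k)}$. By (\ref{eq.bounds}), $\|B\|\le n^{O(1)}$, so the product of the others is at most $n^{O(k/K)}=2^{O(k)}$. Hadamard's inequality now gives
\[ |\det X^*|\le K^{O(k)}|\det X|. \]
The output $T$ is $1$-certified by (i) and (C1). Its nonzero eigenvalues have product $|\det X|/(\Lambda+1)^k$. This proves the stated inequality.

\emph{Time.} There are $K^{O(1)}$ iterations. The flow data are dyadic and depend on $s$ only through $\hat s$. Each iteration adds $O(K)$ bits to the entries of $X$, so the flow data, and then the entries of $s$, have $K^{O(1)}$ bits throughout. The final $X$ has polynomial condition number by (i) and (\ref{eq.bounds}), so the square root can be approximated in NC.
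\end{proof}

\subsection{Analysis of the Walk}

\begin{lemma}\label{lem.invariant}
During the first $n$ phases, $y$ is central and every frozen constraint has slack at most $n^2\theta$. In each phase, $\Ex\|g-T\xi/(4\lambda)\|_\infty$ is negligible, conditioned on the past.
\end{lemma}

\begin{proof}
Initially all slacks are at least $\theta$, and the singleton slacks are at most $2n\theta$. Since $y-2g$ and $y+2g$ lie in $\Q$, a phase at most halves any slack. Once a constraint is frozen or has slack less than $\theta$, its normal is orthogonal to all later spaces $W$. From then on its slack changes by at most $m\zeta$ per phase. This gives the bounds on the slacks, and the singleton constraints give $y_e\le2$.

The admissible vectors form a convex set containing $[-c_0,c_0]^E$. So if $\pm T\xi/\lambda$ are admissible, the step is not rejected. The last claim follows from (C2) and (C3).
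\end{proof}

\begin{lemma}\label{lem.epoch}
Let $J=\lceil(4e\lambda(L_1+2)L_2)^2\rceil$. An epoch that starts with $\dim W=k$ decreases $v(y,W)$ by at least $k$ in expectation.
\end{lemma}

\begin{proof}
Imagine running all $J$ phases from the current state. Denote the states by $(y_j,W_j)$, the matrices by $T_j$, and the sign vectors by $\xi_j$. Apply Lemma \ref{lem.linear} at $y_0$, with $Y=y_J$ and $\xi=(\xi_0,\dots,\xi_{J-1})$.

By Lemma \ref{lem.invariant}, the steps have negligible conditional means, and $\Ex[Y\xi_j^\top]$ differs negligibly from $\Ex T_j/(4\lambda)$. Hence the block matrix
\[ [\,\Ex T_0\ \cdots\ \Ex T_{J-1}\,]/(4\lambda) \]
is $(L_1+1)$-certified at $y_0$. Multiply it on the right by a stack of $J$ copies of $O/\sqrt J$, where $O$ is an orthonormal basis of $W_0$. This stack has norm $1$. With $\bar T=J^{-1}\sum_j\Ex T_j$, we find that $\sqrt J\,\bar TO/(4\lambda)$ is $(L_1+1)$-certified. By (C2), $\sqrt J\,\vartheta O/(4\lambda)$ is $1$-certified.

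The range of $\bar T$ lies in $W_0$. Adding the two matrices and dividing by $L_1+2$ therefore gives a candidate in the definition of $v(y_0,W_0)$. By concavity of $\ln\det$ and Lemma \ref{lem.step},
\begin{align*}
v(y_0,W_0)&\ge k\ln\frac{\sqrt J}{4\lambda(L_1+2)}+\ln\det(I+\bar T/\vartheta)\\
&\ge k\ln(eL_2)+\frac1J\sum_{j=0}^{J-1}\Ex\ln\det(I+T_j/\vartheta)\ \ge\ k+\frac1J\sum_{j=0}^{J-1}\Ex\,v(y_j,W_j).
\end{align*}
The last average is the expected potential at the end of the epoch.
\end{proof}

\begin{lemma}\label{lem.walk}
Algorithm \ref{alg.walk} takes expected time polylogarithmic in the input length. Its output $\hat M$ satisfies $\|\Ex\hat M-x\|_1\le3n^{-7}$.
\end{lemma}

\begin{proof}
There are $K^{O(1)}$ phases, which gives the time bound. By (\ref{eq.range}) and Lemma \ref{lem.epoch}, each epoch multiplies the expected potential by at most $1-\Omega(1/K)$. After $O(K^2)$ epochs the expected potential is at most $\theta$. So $W=\{0\}$ with probability at least $1-\theta$.

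Suppose $W=\{0\}$. Take $m$ frozen constraints with independent normals, together with the singleton constraints. Their slacks sum to at most $n^4\theta$. In a convex combination of $V$-joins dominated by $y$, the joins that are tight on all these constraints have total coefficient at least $1-n^4\theta$. There is only one such join $M$, and it is a perfect matching. Thus $y\ge(1-n^4\theta)M$. Since $y(E)\le(1+n^2\theta)n/2$, we get $\|y-M\|_1\le2n^5\theta$, and the output is $M$.

If $W\ne\{0\}$, then $\|y-\hat M\|_1\le2n$. Finally, the expectation of the final $y$ differs negligibly from the initial $y$, which is within $2m\theta$ of $x$. The total error is at most $3n^5\theta$.
\end{proof}

\subsection{From the Walk to an Exact Decomposition}

The \emph{mass} of a nonnegative combination $z$ of perfect matchings is the sum of its coefficients, namely $2z(E)/n$.

\begin{lemma}\label{lem.peel}
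Given any rational $x\in P$, we can find a combination $z$ of $n^{O(1)}$ perfect matchings, of mass $\alpha\in[1/4,1/2]$, such that $x-z\in(1-\alpha)P$. The coefficients have a common denominator $n^{O(1)}$, the algorithm never errs, and its expected time is polylogarithmic in the input length.
\end{lemma}

\begin{proof}
Put $\theta_1=n^{-6}$. Let $z_0$ be the average output of polynomially many independent walks, and repeat until $\|z_0-x\|_1\le\theta_1/2$. By Lemma \ref{lem.walk} and Hoeffding's inequality, one attempt suffices with high probability.

For each constraint, let $\slk(\cdot)$ be the linear function obtained from its slack by multiplying its right side by the mass. It agrees with the slack on $P$, and $|\slk(z_0)-\slk(x)|\le\theta_1$.

Round $x$ up to multiples of $\theta$ and apply Lemma \ref{lem.freeze} with $\theta'=2\theta_1$. Choose a basis among the listed normals. This gives at most $m$ constraints with $\slk(x)\le n^2\theta_1$, which span all constraints with $\slk(x)<\theta_1$. Discard from $z_0$ the matchings that are not tight on all the chosen constraints. Their mass is at most $m(n^2+1)\theta_1$, so the remaining combination $z_1$ has mass at least $1/2$.

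Consider a constraint with $\slk(x)<\theta_1$. It has the same integer slack on every matching in $z_1$. This slack is zero, because $\slk(z_1)\le\slk(z_0)<2\theta_1$. Every other constraint satisfies $\slk(z_1)\le\slk(z_0)\le2\slk(x)$. Hence $z=z_1/2$ satisfies $\slk(x-z)\ge0$ for all constraints, and $x-z$ has all degrees equal to $1-\alpha$.
\end{proof}

\begin{corollary}\label{cor.sample}
Given any rational $x\in P$, we can draw a perfect matching $M$ with $\Ex M=x$ exactly, on polynomially many processors, in expected time polylogarithmic in the input length.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem.peel}. Output each matching in $z$ with probability equal to its coefficient, and otherwise repeat with $(x-z)/(1-\alpha)$. Each round stops with probability at least $1/4$ and adds $O(K)$ bits to the entries.
\end{proof}

Now let $D$ be a common denominator of $x$. Let $W_x$ be the space orthogonal to the normals of the constraints tight at $x$, and let $k=\dim W_x$. Put $\gamma=1/(mD)$. If $k=0$, then $x$ is a perfect matching, so assume $k\ge1$.

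\begin{lemma}\label{lem.list}
In expected time $(\log n+\log D)^{O(1)}$ we can find a list $\Ms$ of $(n+\log D)^{O(1)}$ perfect matchings in $x+W_x$ with the following property. Any given rational $x'\in x+W_x$ with $\|x'-x\|\le\gamma/(8m)$ can be written, in NC, as a convex combination of $\Ms$.
\end{lemma}

\begin{proof}
Every nonzero slack at $x$ is at least $1/D$. So Lemma \ref{lem.freeze} with $\theta'=1/((2m+4)D)$ determines $W_x$. Compute a rational orthogonal basis $u_1,\dots,u_k$ of $W_x$ with norms in $[1/2,1]$. The $2k$ points $x\pm\gamma u_j$ lie in $P$.

For all these points in parallel, iterate Lemma \ref{lem.peel} $O(\log(nD))$ times and normalize the combination removed. This gives convex combinations $z_j^\pm$ of perfect matchings with $\|z_j^\pm-(x\pm\gamma u_j)\|\le\gamma/(8m)$. The matchings used are part of a decomposition of $x\pm\gamma u_j$, so they lie in $x+W_x$. Let $\Ms$ consist of all of them.

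Let $\bar z$ be the average of the $z_j^\pm$. Then $\|x'-\bar z\|\le\gamma/(4m)$. The matrix with columns $z_j^+-z_j^-$ has least singular value at least $\gamma/2$. So we can solve
\[ x'-\bar z=\sum_jt_j(z_j^+-z_j^-),\qquad |t_j|\le1/(2m). \]
Giving $z_j^\pm$ the coefficient $1/(2k)\pm t_j\ge0$ yields $x'$.
\end{proof}

\subsection{Upper Bounding Running Time and the Number of Terms}

Let $\ell=|\Ms|$. The vectors in $\Ms$ span a space of dimension $r=k+1$. The degree equations have rank at least $n/2$, so $r\le m$.

\begin{lemma}\label{lem.basis}
In expected time $(\log\ell)^{O(1)}$ we can find a basis $\Bs\subseteq\Ms$ in which every member of $\Ms$ has coefficients of absolute value at most $B=\ell^{O(\log r)}$.
\end{lemma}

\begin{proof}
Use the inner product on the span for which $\sum_{M\in\Ms}MM^\top$ is the identity. All members of $\Ms$ then have norm at most $1$. Draw $\lceil r/2\rceil$ members independently, choosing $M$ with probability $\|M\|^2/r$.

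For one draw $M$, let $d$ be its distance from the span of the other draws. Then $\Ex[d^2/\|M\|^2]\ge1/2$, so $d^2\ge\|M\|^2/4$ with probability at least $1/3$. Also $\|M\|^2<1/(12\ell)$ with probability at most $1/12$. Keep the draws with $d^2\ge1/(48\ell)$. With constant probability at least $r/16$ are kept, and we repeat until this happens. A vector of norm $b$ in the span of the kept draws has coefficients at most $7b\sqrt\ell$.

Project $\Ms$ orthogonally to the kept draws and recurse. There are $O(\log r)$ levels. In back substitution, each level multiplies the bound on the coefficients by $\ell^{O(1)}$.
\end{proof}

\begin{lemma}\label{lem.thin}
Given a rational convex combination $\sum_j\pi_jM_j$ of $\Ms$ and a number $0<\beta'<1/2$, we can find another convex combination of $\Ms$, with the same value, in which at most $2r$ coefficients exceed $\beta'$. The expected time is polynomial in $\log(1/\beta')$ and in the logarithm of the input length.
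\end{lemma}

\begin{proof}
Call $j$ \emph{active} if $\pi_j>\beta'$, and suppose there are $q>2r$ active indices. Let $\hat\pi_j$ be $\pi_j$ rounded down to a power of two. Project a uniform sign vector, indexed by the active indices, onto the space $\{h:\sum_jh_j\hat\pi_jM_j=0\}$.

The result satisfies $\|h\|^2\le q$ and $\Ex\|h\|^2\ge q/2$. So with constant probability $\|h\|^2\ge q/4$ and $\|h\|_\infty\le\lambda'$, where $\lambda'=O(\sqrt{\log\ell})$ is an integer. Repeat until this happens. Add $\pm\hat\pi_jh_j/(2\lambda')$ to each active $\pi_j$, with a common sign chosen so that the relative changes have nonpositive sum. This preserves the value of the combination, and hence its mass.

Consider $\sum_{j\text{ active}}\ln(2\pi_j/\beta')$, which lies between $q\ln2$ and $q\ln(2/\beta')$. Since $\ln(1+u)\le u-u^2/4$ for $|u|\le1/2$, the update decreases this sum by $\Omega(q/\lambda'^2)$. An index that becomes inactive has a nonnegative term, so dropping it causes no increase. The sum therefore shrinks by a factor $1-\Omega(1/(\lambda'^2\log(1/\beta')))$ per round, which bounds the number of rounds. The increments depend on $\pi$ only through $\hat\pi$ and the sign, so bit lengths stay polynomial.
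\end{proof}

\begin{theorem}\label{thm.main}
Let $x$ be a fractional perfect matching in a graph on $n$ vertices, with $m$ positive entries, all of them integer multiples of $1/D$. A randomized algorithm, which never errs, writes $x$ exactly as a convex combination of at most $3m$ perfect matchings. It uses $(n+\log D)^{O(1)}$ processors and expected time $(\log n+\log D)^{O(1)}$. In particular, the problem is in RNC for $D\le2^{(\log n)^{O(1)}}$.
\end{theorem}

\begin{proof}
Compute $\Ms$ and $\Bs$ by Lemmas \ref{lem.list} and \ref{lem.basis}, and let $\bar b$ be the average of $\Bs$. Put $\beta_0=\gamma/(16mn)$, and define $x'$ by
\[ x=\beta_0\bar b+(1-\beta_0)x'. \]
Then $x'\in x+W_x$ and $\|x'-x\|\le\gamma/(8m)$. Decompose $x'$ by Lemma \ref{lem.list}, and apply Lemma \ref{lem.thin} with $\beta'=\beta_0/(r\ell B)$.

In the resulting decomposition of $x'$, rewrite each term of coefficient at most $\beta'$ in the basis $\Bs$. This contributes at least $-\ell\beta'B=-\beta_0/r$ to the coefficient of each member of $\Bs$, while $\beta_0\bar b$ contributes $\beta_0/r$. So all coefficients in the decomposition of $x$ are nonnegative, and at most $2r+r\le3m$ terms remain.

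Since $\log\ell$ and $\log(1/\beta')$ are $(\log n+\log D)^{O(1)}$, the time bound follows.
\end{proof}

The time cannot be made polylogarithmic in the input length for all $D$, under the usual assumption.

\begin{theorem}\label{thm.hard}
If every fractional perfect matching given in binary can be decomposed in RNC, then $\mathrm{P}\subseteq\mathrm{RNC}$.
\end{theorem}

\begin{proof}
By running such an algorithm with a time limit and checking its output, we could test membership in the perfect matching polytope. We show that this test is P-hard.

Deciding whether every directed $s$--$t$ cut has capacity at least $k$ is P-complete \cite{LW}. Replace each arc $(u,v)$ of capacity $b$ by undirected edges $uv$, $sv$ and $ut$ of capacity $b/2$. This adds the same constant to every $s$--$t$ cut, so we may assume that the network is undirected. By attaching new terminals through edges of capacity $k$, assume that $s$ and $t$ have weighted degree $k$. Scale so that every weighted degree $d(v)$ is at most $1/4$.

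Take two copies of the network that share $s$ and $t$. Join $s$ to $t$ with weight $1-2k$, and join the two copies of every other vertex $v$ with weight $1-d(v)$. All degrees are now $1$, and the new edges form a perfect matching with weights at least $1/2$. An odd cut contains an odd number of new edges.

If it contains three or more, its weight exceeds $1$. If it contains only the new edge at $v$, its restrictions to the two copies differ only in $v$, so together they have weight at least $d(v)$, and the total is at least $1$. If it contains only $st$, its weight is $1-2k$ plus twice the capacity of an $s$--$t$ cut, and every $s$--$t$ cut arises in this way. Hence the weights form a fractional perfect matching if and only if every $s$--$t$ cut has capacity at least $k$.
\end{proof}

\section{Discussion}

The walk never calls a matching algorithm on $G$. It uses flows and linear algebra, and odd cuts enter its steps only through the local description in Lemma \ref{lem.local}. It would be interesting to know which other polytopes with exponentially many facets have descriptions of this kind.

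We leave two questions open. Can the number of terms be reduced from $3m$ to the Carath\'eodory bound within the same parallel time? Can the algorithm be derandomized, given an oracle for minimum cost flow?

\end{document}
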